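# One axiom suffices for translating security protocols with global state

Claude

*Autonomous unpublished manuscript*

## Abstract

Protocols that keep databases, counters or locks can be written in the stateful applied pi calculus of Kremer and Künnemann, and verified by translating them into multiset rewrite (msr) rules for the tamarin prover. That translation needs a syntactic discipline on locks and seven axioms, and its correctness theorem concerns trace properties only.

We translate the same calculus with no condition on locks and with one universal axiom: no action Once(x) occurs twice. For every equational theory with pairing that keeps distinct names apart, a process is branching bisimilar to its translation when adversary deductions are represented by recipes. Trace formulas, trace equivalence and labelled bisimilarity are thus preserved and reflected. For processes without input patterns, events or embedded rules, we also reduce diff-equivalence exactly to a trace formula. Our simulation has linear cost. Over the theory of pairing, axioms that each inspect a single timepoint or have no message variable force quadratic cost, and this bound is tight.

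## 1 Introduction

Security APIs, key servers and authentication tokens rely on memory that concurrent threads can overwrite. The tamarin prover [14] can reason about such memory, but its msr rules are far from the way protocols are programmed. Kremer and Künnemann [8] therefore extended the applied pi calculus [1] with a store and locks, and compiled it into msr rules. Their main theorem states that a well-formed process P satisfies a trace formula φ exactly when its translation satisfies α ⇒ φ.

This result has three limitations. First, every unlock must be matched by an earlier lock, with no parallel composition or replication in between. Second, α consists of seven axioms, four of them with alternating quantifiers. Third, the result says nothing about indistinguishability, which is needed for privacy. In addition, the theorem is not exact as stated in [8]: Section 7 gives two well-formed processes on which the translation produces false attacks.

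**Our contributions.** We work with the full calculus of [8], over any equational theory with pairing that keeps distinct names apart.

- We prove the statement of the main theorem of [8] for a new translation, with arbitrary use of locks and with α replaced by

  α_once := ∀x, i, j. Once(x)@i ∧ Once(x)@j ⇒ i ≐ j.

  The number of rules and the cost of simulating a run are linear (Theorem 1).
- We strengthen equality of traces to branching bisimilarity, with adversary deductions represented by recipes. The translation is therefore fully abstract for trace equivalence and labelled bisimilarity (Theorem 2).
- For processes without input patterns, events or embedded rules, we reduce diff-equivalence exactly to one fixed trace formula, under the same axiom (Theorem 3).
- We show that α_once is minimal over the theory of pairing. Any set of universal axioms that allows subquadratic cost contains one with at least two timepoint variables and one message variable. Quadratic cost is attainable with two of the seven axioms of [8] (Theorem 4).

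We have not implemented the translation, and make no claim about the termination of tamarin on its output.

**Related work.** The closest work is [8], its journal version [9], its extension to liveness [2], and SAPIC+ [6]. SAPIC+ adds optimisations, including linear facts for cells accessed in a restricted way, and handles equivalences through ProVerif and DeepSec. To our knowledge, these translations to tamarin all retain a lock discipline and axioms for general stores, and are proved correct for traces. We do not treat the language extensions of [2, 6, 9]. Bistarelli et al. [4] relate msr to a process algebra without global state. Morio et al. [11] translate in the opposite direction, from tamarin to ProVerif.

Storing a cell in a linear fact, and restricting an action to occur once, are known tamarin idioms [15]. What we add is that they capture the whole calculus, including its negative tests, together with matching lower bounds.

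Basin et al. [3] define an observational equivalence for msr, and Paradžik and Derek [12] extend it to systems with axioms. Our equivalences are instead those of the applied pi calculus, and Theorem 3 uses tamarin's trace logic rather than its equivalence mode. That theorem borrows the binary attacker predicate of Blanchet et al. [5] and the synchronous product of Santiago et al. [13]. The lower bound adapts the classical argument that checking distinctness by equality tests requires comparing all pairs. It uses a locality lemma in the tradition of quantifier elimination for term algebras [10].

## 2 Preliminaries

**Terms and equational theories.** Terms are built from a signature Σ, variables, and infinite sets PN and FN of public and fresh names. The sort *msg* has the subsorts *pub* and *fresh*, which consist of these names. The congruence =_E is closed under well-sorted substitutions and sort-preserving permutations of names. Throughout we assume that:

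- Σ contains pairing and projections, with fst⟨x,y⟩ =_E x and snd⟨x,y⟩ =_E y;
- =_E does not identify distinct names.

A *message* is a ground term modulo E, and all ground objects are taken modulo E. Tuples are nested pairs, and the empty tuple is a fixed public name. Two tuples of the same length are equal only if their components are.

**Facts.** A fact is F(t₁,…,tₖ) for a fact symbol F. Symbols starting with ! are persistent, and the others are linear.

**Frames and recipes.** Split FN into infinite sets FN_P and FN_A, for the protocol and the adversary. A *frame* σ is a finite list of messages. A *recipe* ξ is a term over Σ, PN, FN_A and handles w₁,…,w_|σ|. Its value ξσ is obtained by replacing each wᵢ with the i-th entry of σ. Two frames are *statically equivalent* if they have the same length and satisfy the same equalities between recipes.

## 3 The calculus with explicit state

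### 3.1 Syntax

```
Q ::= 0   Q|Q′   !Q   νx;Q   out(M,N);Q   in(M,N);Q
      if M=N then Q else Q′   event F;Q
      insert M,N;Q   delete M;Q   lookup M as x in Q else Q′
      lock M;Q   unlock M;Q   [L]–[A]→[R];Q
```

We treat a name bound by ν as a variable of sort *fresh*. A lookup binds x, of sort *msg*. An input binds the variables of N that are not yet bound, and an embedded rule [L]–[A]→[R] does the same for L.

A *process* has no free variables or fresh names. After renaming, it binds no variable twice and uses no *reserved* fact symbol. The reserved symbols are In, Out, Fr, !K and those introduced by our translations. Nothing is required of locks.

We write P|_p for the subprocess at position p, and p1, p2 for the children of p. The number of positions is |P|.

### 3.2 Semantics

A configuration consists of a set ℰ of generated names, a partial map 𝒮 on messages, a multiset ℬ of facts, a multiset of ground *threads*, a frame σ and a set ℒ of locks. Initially P is the only thread and everything else is empty.

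Transitions are given in Figure 1. Each carries a set of actions and an *observation*. These are ∅ and τ unless shown otherwise. The substitution μ grounds the variables being bound.

```
Nil     0                 ⟶  (no thread)
Par     Q|Q′              ⟶  Q, Q′
Repl    !Q                ⟶  !Q, Q
New     νx;Q              ⟶  Q{a/x}   a ∈ FN_P∖ℰ; add a to ℰ
Send    out(M,N);Q        ⟶  Q        ξσ = M; append N to σ;
                                       action K(M), observation !ξ
Recv    in(M,N);Q         ⟶  Qμ       ξσ = ⟨M,Nμ⟩;
                                       action K(⟨M,Nμ⟩), observation ?ξ
Comm    out(M,N);Q, in(M,N′);Q′  ⟶  Q, Q′μ     N = N′μ
Know    (no thread)                    action K(ξσ)
Then    if M=N then Q else Q′    ⟶  Q          M = N
Else    if M=N then Q else Q′    ⟶  Q′         M ≠ N
Event   event F;Q         ⟶  Q        action F
Insert  insert M,N;Q      ⟶  Q        set 𝒮(M) to N
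Delete  delete M;Q        ⟶  Q        undefine 𝒮(M)
Found   lookup M as x in Q else Q′  ⟶  Q{v/x}  𝒮(M) = v
Absent  lookup M as x in Q else Q′  ⟶  Q′      𝒮(M) undefined
Lock    lock M;Q          ⟶  Q        M ∉ ℒ; add M to ℒ
Unlock  unlock M;Q        ⟶  Q        remove M from ℒ if present
Msr     [L]–[A]→[R];Q     ⟶  Qμ       rewrite ℬ by Lμ → Rμ; actions Aμ
```

*Figure 1: Operational semantics.*

The set traces(P) contains the sequences of non-empty action sets of the finite runs of P, closed under permutations of FN.

This is the semantics of [8] with recipes made explicit. We read its store modulo E, and take a "fresh" name to be one neither generated nor used in a recipe before. Any such run can be renamed to respect the split of FN.

## 4 Labelled multiset rewriting

A *system* R is a finite set of rules l –[a]→ r with no fresh names and no Fr fact in r. A ground instance applies to a multiset that contains its linear premises, with multiplicity, and its persistent premises. It removes the linear premises and adds r by multiset union.

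An *execution* starts from ∅. It uses R, the rule Fresh: [] → [Fr(x:fresh)] at most once per name, and the following deduction rules MD.

```
MDOut    [Out(x)] → [!K(x)]          MDPub    [] → [!K(x:pub)]
MDIn     [!K(x)] –[K(x)]→ [In(x)]    MDFresh  [Fr(x)] → [!K(x)]
MDAppl   [!K(x₁),…,!K(xₖ)] → [!K(f(x₁,…,xₖ))]    for f ∈ Σ
```

The *trace* of an execution is its sequence of non-empty action sets, and traces(R) is the set of these traces. The *cost* of an execution is the number of its steps that use R or MDIn.

To compare systems as one compares processes, we replace deduction steps by recipes. A *protocol system* is one whose rules have:

- no Out or !K premise, no In or !K conclusion, and no K action;
- at most one In premise, one Fr premise and one Out conclusion;
- an Out conclusion only if they have an In premise.

**Definition 1 (Runs).** A *state* of a protocol system is a tuple (S, O, ℰ, σ) of a multiset of facts, a set of messages, a set of names and a frame. All are initially empty. A ground rule instance can fire if:

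1. its premises other than In and Fr are available in S;
2. a premise In(t) has a recipe ξ with ξσ = t;
3. a premise Fr(a) has a ∈ FN_P∖ℰ;
4. it has no action Once(t) with t ∈ O.

The step adds a to ℰ, adds the arguments of its Once actions to O, and appends the argument of an Out conclusion to σ. It rewrites S using the remaining facts.

The step is labelled by its actions and an observation. The observation is !ξ if there is an Out conclusion. It is ?ξ if there is none and the rule has both an In premise and another premise. Otherwise it is τ. A *run* is a sequence of steps from the initial state.

## 5 Security properties

**Trace formulas.** These are first-order formulas over the atoms ⊥, s ≈ t, i ⋖ j, i ≐ j and F@i. Timepoints range over ℚ, and F@i holds if i is a position of the trace whose action set contains F. We write ⊨^∀ for truth on all traces and valuations, and ⊨^∃ for truth on some. Formulas about processes use no reserved symbol, but may use K.

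**Equivalences.** The next definition applies to processes and protocol systems alike. It ignores actions.

**Definition 2.** Two such objects are *trace equivalent* (≈_t) if each finite run of either is matched by a run of the other with the same non-τ observations and a statically equivalent final frame. They are *labelled bisimilar* (≈_ℓ) if their initial states are related by a weak bisimulation for observations that only relates states with statically equivalent frames.

Call P₁ and P₂ *twins* if they have the same syntax tree and binders, they contain no events or embedded rules, and each input pattern is a new variable of sort *msg*. Twins differ only in their terms.

A *joint configuration* is a pair of configurations with a pairing of their threads. Initially P₁ is paired with P₂. A *move* specifies a rule of Figure 1 other than Know, the paired threads it acts on, and the name or recipe it needs. It determines at most one transition on each side. If both exist, it leads to a new joint configuration, in which the resulting threads are paired in order.

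**Definition 3 (after [5]).** Twins are *diff-equivalent* if, in every reachable joint configuration, (i) the frames are statically equivalent and (ii) the same moves are enabled on both sides.

In that case the reachable joint configurations form a bisimulation, so P₁ ≈_ℓ P₂.

## 6 A translation with a single axiom

### 6.1 Translation of processes

Fix distinct public names *init*, *key*, *lock*, *tag*, *test*, and c_p for each position p. Let e_p be the tuple of variables in scope at p, and let St_p abbreviate St(c_p, e_p). The variable u has sort *pub*, and the other auxiliary variables have sort *msg*. We write X° for X with the symbol K renamed to Kn.

```
Shared rules
Init  [] –[Once(⟨init,init⟩)]→ [St_ε]
Know  [In(y)] –[Kn(y)]→ []
Repl  [!Rep(k,e)] → [St(k,e)]
Send  [Snd(y,z,k,e), In(y)] –[Kn(y)]→ [St(k,e), Out(z)]
Then  [Test(u,y,y,k,k′,e)] → [St(k,e)]
Else  [Test(u,y,z,k,k′,e)] –[Once(⟨test,u,z⟩)]→ [St(k′,e)]

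Preparation rules, for p a replication, output or conditional
!Q        [St_p] → [!Rep(c_p1,e_p)]
out(M,N)  [St_p] → [Snd(M,N,c_p1,e_p)]
if M=N    [St_p] –[Once(⟨tag,u⟩), Once(⟨test,u,M⟩)]→
                                       [Test(u,M,N,c_p1,c_p2,e_p)]

Rules for the other positions p
0          Nil     [St_p] → []
Q|Q′       Par     [St_p] → [St_p1, St_p2]
νx         New     [St_p, Fr(x)] → [St_p1]
in(M,N)    Recv    [St_p, In(⟨M,N⟩)] –[Kn(⟨M,N⟩)]→ [St_p1]
           Comm    [St_p, Snd(M,N,k,e)] → [St_p1, St(k,e)]
event F    Event   [St_p] –[F°]→ [St_p1]
insert M,N Insert  [St_p, Val(M,v)] → [St_p1, Val(M,N)]
           Insert  [St_p, Undef(M)] → [St_p1, Val(M,N)]
delete M   Delete  [St_p, Val(M,v)] → [St_p1, Undef(M)]
           Delete  [St_p, Undef(M)] → [St_p1, Undef(M)]
lookup M   Found   [St_p, Val(M,x)] → [St_p1, Val(M,x)]
  as x     Absent  [St_p, Undef(M)] → [St_p2, Undef(M)]
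lock M     Lock    [St_p, Free(M)] → [St_p1, Held(M)]
unlock M   Unlock  [St_p, Held(M)] → [St_p1, Free(M)]
           Unlock  [St_p, Free(M)] → [St_p1, Free(M)]
L–[A]→R    Msr     [St_p, L] –[A°]→ [St_p1, R]
```

*Figure 2: Translation of processes.*

**Definition 4.** The system ⟦P⟧ consists of the rules of Figure 2 and their *first-use variants*. The variant of a rule with premise Undef(M) drops that premise and has the action Once(⟨key,M⟩). The variant of a rule with premise Free(M) drops it and has the action Once(⟨lock,M⟩).

Init and the preparation rules are *administrative*. All others are *main* rules, and each is named after the rule of Figure 1 that it implements. The system ⟦P⟧ is a protocol system with at most 3|P|+6 rules.

First-use variants behave as if the initial state contained Undef(M) and Free(M) for every message M. A conditional records M under a unique tag, and its else branch records N under the same tag. The axiom permits this exactly when M ≠ N. An output passes its continuation to the receiver, so one step advances both threads.

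**Remark.** Tamarin expects that a fresh name occurring in every E-representative of a rule's conclusions also does so in its premises. The lookup rule of [8] violates this. Here, apart from inputs and embedded rules, whose patterns are the user's, every non-public variable of a conclusion is obtained by projections from an argument of a premise. All those rules therefore meet the condition.

### 6.2 Translation of trace formulas

**Definition 5.** ⟦φ⟧_∀ := α_once ⇒ φ° and ⟦φ⟧_∃ := α_once ∧ φ°.

The action Kn is emitted when an In fact is consumed. The moment at which MDIn produced that fact is thus irrelevant, and no axiom has to constrain it.

### 6.3 Correctness

**Theorem 1.** For every process P, trace formula φ and ⋆ ∈ {∀, ∃},

P ⊨^⋆ φ  iff  ⟦P⟧ ⊨^⋆ ⟦φ⟧_⋆.

A run of P with n steps is simulated by an execution of cost at most 3n+1.

**Theorem 2.** For all processes P and Q we have P ≈_ℓ ⟦P⟧. Moreover, P ≈_ℓ Q iff ⟦P⟧ ≈_ℓ ⟦Q⟧, and P ≈_t Q iff ⟦P⟧ ≈_t ⟦Q⟧.

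Both theorems follow from the next three statements, which are proved in Appendix A. Let *filter* keep the traces that satisfy α_once. Let *hide* delete all K facts and all reserved facts other than Kn, rename Kn to K, and drop empty action sets.

**Proposition 1.** For every set Tr of traces and every φ without reserved symbols, Tr ⊨^⋆ φ° iff hide(Tr) ⊨^⋆ φ.

**Lemma 1.** Let R be a protocol system. Up to a permutation of FN, the R-steps of any execution satisfying α_once form a run. Conversely, every finite run is the sequence of R-steps of such an execution, with one MDIn step per In premise.

The main lemma exhibits a functional branching bisimulation [7] that introduces no divergence.

**Lemma 2.** There is a map Φ from the reachable states of ⟦P⟧ to configurations. It preserves frames and sends the initial state to the initial configuration of P. For every reachable s:

- **(a)** An administrative step from s leaves Φ(s) unchanged, has observation τ, and has only Once actions. There is no infinite sequence of such steps.
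- **(b)** A main step from s to s′ with label (a, o) gives a transition from Φ(s) to Φ(s′) with label (hide(a), o).
- **(c)** Every transition from Φ(s) arises as in (b), after Init if it has not yet fired, and at most one preparation.

*Proof of Theorem 1.* By Lemma 2, the runs of P and of ⟦P⟧ have the same action sequences after hiding. The set filter(traces(⟦P⟧)) is closed under permutations of FN. Lemma 1 therefore gives

traces(P) = hide(filter(traces(⟦P⟧))).  (1)

Hence

```
P ⊨^⋆ φ  ⇔  hide(filter(traces(⟦P⟧))) ⊨^⋆ φ     by (1)
         ⇔  filter(traces(⟦P⟧)) ⊨^⋆ φ°          by Proposition 1
         ⇔  ⟦P⟧ ⊨^⋆ ⟦φ⟧_⋆                       as α_once is closed.
```

Besides Init, each process step costs one main step, at most one preparation and at most one MDIn step. ∎

*Proof of Theorem 2.* By Lemma 2, the graph of Φ is a weak bisimulation that relates equal frames. So P ≈_ℓ ⟦P⟧ and P ≈_t ⟦P⟧, and likewise for Q. Both relations are symmetric and transitive, which gives the remaining claims. ∎

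### 6.4 Diff-equivalence as a trace formula

Let P₁ and P₂ be twins. A rule of ⟦P₁⟧ and a rule of ⟦P₂⟧ are *companions* in three cases: they are the same shared rule other than Know, they are the preparation rules of one position, or they are main rules with the same position and name.

To *merge* two companions, rename their variables apart, except that two New rules share their premise Fr(x). Then combine their facts as follows.

- Corresponding St, !Rep, Snd or Test facts F(s̃) and F(t̃) become one fact F(s̃; t̃).
- Premises In(s), In(t) become the premise !W(s,t). Conclusions Out(s), Out(t) become the conclusion !W(s,t).
- Val, Undef, Held and Free facts are kept, with their symbol indexed by the side b ∈ {1,2}.
- Once(t) on side b becomes Once(⟨d_b,t⟩), for distinct public names d₁ and d₂. Kn actions are dropped.

The system ⟦P₁,P₂⟧ contains all merged rules, the *knowledge rules*

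```
[] → [!W(x:pub,x)]          [Fr(x)] → [!W(x,x)]
[!W(y₁,z₁),…,!W(yₖ,zₖ)] → [!W(f(ỹ),f(z̃))]     for f ∈ Σ
```

and *alarm rules*, which have no conclusions.

To define the alarms, we use three kinds of *probe*, each with a pair of values. The fact !W(y,y′) has the values (y,y′). A merged Snd fact has its two channels as values, and so does the merged St_p fact of an input position. The alarms are as follows, where {b,b′} = {1,2} and M_b is the key in P_b.

1. The premises are two !W probes, or two probes of different kinds, with values (y,y′) and (z,z′). The action is Cmp(y,z,y′,z′).
2. The premise is Test(u,y,z,…; u′,y′,z′,…). The action is Cmp(y,z,y′,z′).
3. At a lookup p, the premises are St_p, Val_b(M_b,v) and Undef_b′(M_b′). At a lock p, they are St_p, Held_b(M_b) and Free_b′(M_b′). The action is Bad(). The first-use variants for side b′ are included.

For a fixed finite signature there are O(|P₁|) rules. Let

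φ_diff := (¬∃i. Bad()@i) ∧ ∀y,z,y′,z′,i. Cmp(y,z,y′,z′)@i ⇒ (y ≈ z ⇔ y′ ≈ z′).

**Theorem 3.** Over a finite signature, twins P₁ and P₂ are diff-equivalent iff ⟦P₁,P₂⟧ ⊨^∀ α_once ⇒ φ_diff.

The proof is in Appendix B.

### 6.5 Optimality of the axiom

An *axiom* is a closed trace formula without fresh names. It is *local* if it has the form ∀i. ψ, where ψ may quantify arbitrarily over messages but not over timepoints. It is *blind* if it has no message variable. For example, these axioms of [8] are blind and local respectively:

α_init := ∀i,j. Init()@i ∧ Init()@j ⇒ i ≐ j,

α_noteq := ∀x,y,i. NotEq(x,y)@i ⇒ ¬(x ≈ y).

Consider the process

P∗ := !(in(c,x); lock x; event A(x)).

A pair (R, β) *encodes* P∗ if, for every φ whose only fact symbol is A, we have P∗ ⊨^∃ φ iff R ⊨^∃ β ∧ φ. Let φₙ say that A occurs at n distinct timepoints with n distinct public names as arguments. By Theorem 1, (⟦P∗⟧, α_once) encodes P∗ and satisfies φₙ at cost O(n).

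**Theorem 4.** In parts 1 and 2, let Σ be finite, let E consist of the two projection equations, and let β be a finite conjunction of axioms.

1. If all conjuncts of β are local, or all are blind, then no (R, β) encodes P∗.
2. If each conjunct is local or blind and (R, β) encodes P∗, then every execution satisfying β ∧ φₙ has cost Ω(n²).
3. For every E as in Section 2 and every process P, there is a system for which the equivalence of Theorem 1 holds with α_init ∧ α_noteq in place of α_once. It simulates runs of n steps at cost O(n²).

The proof is in Appendix C. A prenex universal axiom with at most one timepoint variable is local, and one with no message variable is blind. Subquadratic cost with universal axioms thus requires a conjunct with at least two timepoint variables and one message variable. The axiom α_once has exactly these.

## 7 Case studies

We compare the two translations by hand. The comparison is with the definitions in [8], and we make no claim about later versions or implementations.

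### 7.1 Synchronous channels

In [8], a sender produces Msg(M,N) and waits in an intermediate state. A receiver turns Msg(M,N) into Ack(M,N), and any sender waiting for Ack(M,N) may consume it and continue. Consider

νk; ( out(k,c) | in(k,x); out(k,c); event B() ).

The channel k is never deducible. The only input is used up before the second output becomes active, so B() is unreachable.

In the translation of [8], the first communication leaves Ack(k,c) in the state. The second output can enter its intermediate state, consume this acknowledgement, and reach B(). No axiom of [8] excludes this execution, so Theorem 1 of [8] fails for ∃i. B()@i. Our Comm rule resumes precisely the sender whose offer it consumes.

The intermediate state also changes branching behaviour. The translation in [8] of out(c,m) can enter it silently and never deliver m. Our preparation step keeps both Send and Comm available.

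### 7.2 Repeated inputs

Let c and m be public, let t = ⟨c,m⟩, and consider

event A(); in(c,m); in(c,m); event B().

Every trace containing B() has two actions K(t) between A() and B(). The translation of [8] has the trace

Init(), K(t), {Event(), A()}, K(t), InEvent(t), InEvent(t), {Event(), B()}.

Its axiom for inputs asks that each InEvent(t) have a K(t) with no Event or other K action in between. The second K(t) serves both inputs, so the trace is accepted.

Both examples are false attacks. They do not invalidate security proofs obtained with [8].

### 7.3 Locks released by another thread

In P∗ | !(in(c′,y); event Reset(y); unlock y), a separate thread releases locks that it never acquired. This process is outside the domain of the translation of [8]. Theorems 1 and 2 apply to it directly.

## 8 Conclusion

One uniqueness axiom suffices to translate the calculus of [8] into msr rules up to branching bisimilarity, at linear cost and without a lock discipline. Over the theory of pairing, universal axioms with fewer variables of either sort cannot do so. It remains to evaluate these rules in tamarin and to cover the extensions of [2, 6, 9].

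## A Proofs for Section 6.3

### Proof of Proposition 1

Let i₁ < … < i_m be the positions of a trace tr that survive hiding. Choose an increasing bijection g of ℚ with g(iₖ) = k, for instance a piecewise linear one. For a valuation θ, let gθ apply g to its timepoint values.

We claim that (tr, θ) ⊨ φ° iff (hide(tr), gθ) ⊨ φ. For an action atom F@i, both sides say that θ(i) = iₖ and Fθ ∈ hide(tr)ₖ for some k. The other atoms are preserved because g is an order isomorphism. Connectives and quantifiers follow by induction, since g is bijective. Finally, θ ↦ gθ is a bijection on valuations, which gives the statement for both values of ⋆. ∎

### Proof of Lemma 1

In an execution, each Fr(a) is consumed at most once. Permute FN so that the names consumed by MDFresh lie in FN_A and those consumed by R lie in FN_P.

Let σ list the arguments of the Out facts produced so far. By induction on the execution, the argument of every Out, !K or In fact has a recipe over σ. Indeed, a new Out fact has a handle, MDPub and MDFresh introduce names allowed in recipes, MDAppl combines recipes, and MDOut and MDIn keep them. The R-steps thus meet conditions 1–3 of Definition 1. Condition 4 follows from α_once.

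Conversely, take a run and build an execution step by step, applying MDOut immediately after each output. For a premise Fr(a), apply Fresh. This is allowed because a ∈ FN_P∖ℰ has not been produced before.

For a premise In(ξσ), derive !K(ξσ) by induction on ξ and then apply MDIn. The entries of σ are already known. Public names use MDPub, and function symbols use MDAppl. A name of FN_A uses Fresh and MDFresh when it is first needed, and remains known afterwards. Condition 4 gives α_once. ∎

### Proof of Lemma 2

**Thread facts.** Let θ be a well-sorted assignment of messages to the variables of e_p. The following *thread facts* denote the thread P|_pθ:

- St_pθ, for any p;
- !Rep(c_p1, e_pθ), if p is a replication;
- Snd(Mθ, Nθ, c_p1, e_pθ), if p is out(M,N);
- Test(u, Mθ, Nθ, c_p1, c_p2, e_pθ) with u ∈ PN, if p is a conditional on M = N.

Such a fact determines p and θ, because names are distinct and tuples are injective. A fact St_pθ at a replication, output or conditional is *unprepared*. All other thread facts are *prepared*.

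**Invariants.** Every reachable state (S, O, ℰ, σ) satisfies the following.

- **(I1)** Every St, !Rep, Snd or Test fact in S is a thread fact. There are none before Init fires.
- **(I2)** For each message k, the number of facts Val(k,·) and Undef(k) in S is one if ⟨key,k⟩ ∈ O, and zero otherwise. The same holds for Held(k) and Free(k) with ⟨lock,k⟩.
- **(I3)** If ⟨test,u,t⟩ ∈ O then ⟨tag,u⟩ ∈ O. Distinct occurrences of Test facts have distinct tags u. For Test(u,y,z,…) ∈ S, we have ⟨test,u,t⟩ ∈ O iff t = y.

The invariants hold initially. Arguments of Once with different first components are different, so the five uses of Once do not interfere.

For (I1), every rule other than Init and Know has a thread fact as a premise. A conclusion with an explicit position has the required form. A conclusion St(k,e) or St(k′,e) takes its arguments from a prepared fact at some position p. It has the required form because replications, outputs and conditionals bind nothing, so their children have the tuple e_p.

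For (I2), an ordinary store or lock rule replaces one fact for its key by another. A first-use variant fires only when the count is zero. It then adds one fact and the matching element of O.

For (I3), preparing a conditional requires ⟨tag,u⟩ ∉ O. By (I3), O then contains no ⟨test,u,·⟩ and S contains no Test fact with tag u. The step adds one such fact together with ⟨tag,u⟩ and ⟨test,u,y⟩. The only other rule that adds some ⟨test,u,z⟩ is Else. It fires with ⟨tag,u⟩ ∈ O and removes the only Test fact with that tag.

**The map.** The configuration Φ(S, O, ℰ, σ) has the same ℰ and σ. Its store has 𝒮(k) = v iff Val(k,v) ∈ S, which is a partial function by (I2). Its locks are the k with Held(k) ∈ S, and ℬ is the unreserved part of S. Before Init, its only thread is P. Afterwards, its threads are those denoted by the thread facts of S, with multiplicity.

**Part (a).** Init fires at most once and produces the fact denoting P. A preparation replaces a fact by another that denotes the same thread. Neither changes any other component of Φ, and their labels are as claimed. Each preparation decreases the number of St facts, so there is no infinite administrative sequence.

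Moreover, every unprepared fact can be prepared. For a conditional, choose u with ⟨tag,u⟩ ∉ O, which is possible since O is finite. By (I3), both Once actions are then allowed.

**Parts (b) and (c).** We prove the following statement.

> (∗) Fix occurrences of prepared thread facts in S. A rule of Figure 1 applies to the threads they denote, with a given name, recipe or substitution μ, iff a main rule of the same name applies to these facts with the same data. The labels agree after hiding, and the resulting configuration is Φ of the resulting state.

Matching St_p against a thread fact forces that fact to be St_pθ, and instantiates the variables of e_p by θ. We check each rule.

- *Nil, Par, Event.* Both sides are always enabled. The conclusions denote the continuations, and hiding turns the action F°θ into Fθ.
- *Repl.* The persistent fact stays and still denotes the replication. The new St fact denotes one copy of its body.
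- *New.* Both sides require a ∈ FN_P∖ℰ, add a to ℰ, and continue with θ extended by x ↦ a.
- *Know, Send, Recv.* The In premise imposes exactly the condition on ξσ in Figure 1. The observations are τ, !ξ and ?ξ respectively, and the actions agree. Send appends Nθ to σ on both sides. Recv extends θ by μ.
- *Comm.* The receiver's Snd premise matches the sender's fact iff the channels are equal and the message equals the pattern under μ. Both facts are consumed, and the two conclusions denote the two continuations.
- *Then, Else.* Then matches Test(u,Mθ,Nθ,…) iff Mθ = Nθ. Else can fire iff ⟨test,u,Nθ⟩ ∉ O, which by (I3) means Mθ ≠ Nθ. Each produces the corresponding branch.
- *Insert, Delete, Found, Absent.* Let k = Mθ. A premise Val(k,v) is available iff 𝒮(k) = v. By (I2), 𝒮(k) is undefined iff Undef(k) ∈ S or ⟨key,k⟩ ∉ O. This is exactly when the rule with premise Undef(k), or its variant, can fire. So insertions and deletions are always enabled, and a lookup takes the correct branch. The conclusion records the value of 𝒮(k) after the step.
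- *Lock, Unlock.* In the same way, k ∉ ℒ iff the rule with premise Free(k), or its variant, can fire. So Lock is enabled iff k ∉ ℒ, and it produces Held(k). Unlock is always enabled, and it leaves Free(k) as the only lock fact for k.
- *Msr.* The facts in L and R are unreserved, so the rule rewrites ℬ as in Figure 1 and extends θ by μ.

This proves (∗). Main rules use only prepared thread facts, so (b) follows.

For (c), fire Init if necessary and choose facts denoting the threads involved. At most one of them is unprepared, since in Comm the receiver is already prepared. Prepare it and apply (∗). ∎

## B Proof of Theorem 3

Suppose an execution satisfies α_once and violates φ_diff. Cut it after a violating alarm, and delete all earlier alarms and all MD steps. Alarms produce no facts, and no rule of ⟦P₁,P₂⟧ uses a fact produced by MD. The result is therefore still an execution that satisfies α_once and violates φ_diff. So it suffices to consider executions made of Fresh, knowledge and merged steps, followed by one alarm.

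**From executions to joint runs.** A *joint run* is a sequence of merged rule instances whose two halves are runs of ⟦P₁⟧ and ⟦P₂⟧. The halves must use the same names and recipes, and use thread facts in the pairs in which they were produced.

Given an execution, permute FN so that the names consumed by knowledge rules lie in FN_A and those consumed by merged rules lie in FN_P. Let σ₁ and σ₂ list the outputs of the two sides. By induction, every !W fact has the form !W(ξσ₁, ξσ₂): a merged Send provides a handle, and the knowledge rules provide names and function applications. Since d₁ ≠ d₂, α_once amounts to condition 4 of Definition 1 on each side. The merged steps thus form a joint run.

Conversely, every fact !W(ξσ₁, ξσ₂) can be derived by induction on ξ, as in Lemma 1. So every joint run comes from an execution, at the end of which any such facts can be made available.

**From joint runs to joint configurations.** Apply Φ to both halves of a joint run, and pair the threads as their facts are paired. Before Init, pair P₁ with P₂. This gives a joint configuration.

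Merged administrative steps do not change it, by Lemma 2(a). By (∗), a merged main step performs a move that is enabled on both sides. Conversely, let a move be enabled on both sides. After merged administrative steps, (∗) gives two applicable companions, whose merge performs the move.

The reachable joint configurations are therefore exactly those at the ends of joint runs. We may assume that Init has fired and that all thread facts are prepared.

**Alarms.** It remains to show that such a configuration violates (i) or (ii) of Definition 3 iff an alarm can violate φ_diff. The alarm on two !W probes can do so iff (i) fails. So assume (i), and consider each kind of move.

- Nil, Par, Repl, New, Insert, Delete and Unlock moves are enabled on both sides or on neither. For New, this is because both sides have the same ℰ.
- A Then or Else move is enabled on exactly one side iff the alarm for its Test fact violates φ_diff.
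- A Comm move is enabled on a side iff the two channels are equal there, since the pattern is a variable. A disagreement is exactly a violation by the alarm on the Snd and input probes.
- A Send move with recipe ξ is enabled on side b iff ξσ_b is the channel. A disagreement is exactly a violation by the alarm on the !W and Snd probes.
- A Recv move with recipe ξ is enabled on side b iff ξσ_b = ⟨fst(ξ), snd(ξ)⟩σ_b and fst(ξ)σ_b is the channel. The first condition agrees on both sides by (i). So a disagreement gives a violation by the alarm on the !W and input probes, with recipe fst(ξ). Conversely, a violation with recipe ζ gives a disagreement for the recipe ⟨ζ,ζ⟩.
- A Found, Absent or Lock move is enabled on exactly one side iff the key is defined, respectively locked, on exactly one side. By (I2), this holds iff a Bad alarm or its variant can fire for that thread.

These cases cover all moves and all alarms. ∎

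## C Proof of Theorem 4

For parts 1 and 2 we identify messages with their normal forms, which contain no projection applied to a pair. Let N be the finite set of names in R and β.

The *head* of a message is its root symbol, except that the head of a name outside N is its sort. Let U_d(ũ) be the set of subterms at depth at most d in the components of a tuple ũ. Write ũ ≡_d ũ′ if the two tuples have the same positions of depth at most d, the same heads at these positions, and the same equalities between the subterms at these positions.

**Lemma 3.** Let χ(ỹ) be a first-order formula over equations between terms whose names lie in N. There is a d such that ũ ≡_d ũ′ implies χ(ũ) ⇔ χ(ũ′).

*Proof.* By adding quantifiers, we may assume that all variables range over messages. We may also assume that the atoms are y = z, y = n with n ∈ N, y = f(z̃), and "y is a name of sort s". These atoms are invariant under ≡₁. For instance, y = fst(z) holds iff z is a pair with first argument y, or y has head fst and argument z.

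By induction on χ, it is enough to prove an extension property: for every d there is a D such that, if ũ ≡_D ũ′, then every v has a v′ with ũv ≡_d ũ′v′.

Let X = U_d(v). Since Σ is finite, |X| ≤ k for some k ≥ 1 that depends only on d. Put D = d+2k. Positions induce a bijection g from U_D(ũ) to U_D(ũ′). It preserves heads, and it commutes with taking arguments on U_{D−1}(ũ).

Let V be the least set that contains U_d(ũ) and every element of X that is an argument of an element of V. Then V ⊆ U_{d+k}(ũ). Define h on V, on X, and on the arguments of elements of X, by the first case that applies:

1. h(t) = g(t) if t ∈ V;
2. h(t) = t if t ∈ N;
3. h(t) = f(h(t₁),…,h(t_r)) if t = f(t₁,…,t_r) ∈ X;
4. otherwise h(t) is a new name, of the sort of t if t is a name.

The new names are pairwise distinct and occur neither in N nor in ũ′.

The map h preserves heads on V ∪ X. Also h(t) is a pair only if t is, so every h(t) is in normal form. If t and its j-th argument t_j both lie in V ∪ X, then h(t_j) is the j-th argument of h(t). For t ∈ V, this uses the closure property of V.

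It remains to show that h is injective. Let ℓ(t) ≤ k be the number of terms in a longest chain of successive arguments that starts at t and stays in X∖V. We claim:

> If w ∈ U_j(ũ), j+ℓ(t) ≤ D and h(t) = g(w), then t = w.

We use induction on ℓ(t). Case 1 follows from the injectivity of g, and case 2 from the preservation of heads. Case 4 is impossible. In case 3 we have j < D, so w = f(w₁,…,w_r) with h(tᵢ) = g(wᵢ). The induction hypothesis applies with j+1 and gives tᵢ = wᵢ.

With j = d+k, the claim shows that h(s) = h(t) implies s = t whenever s or t lies in V. If neither does, then s and t fall under the same one of cases 2–4. Cases 2 and 4 give s = t directly, and case 3 follows by induction on size.

Thus v′ = h(v) satisfies ũv ≡_d ũ′v′. ∎

Let φ_dup := ∃x,i,j. A(x)@i ∧ A(x)@j ∧ i ⋖ j. The process P∗ never releases a lock, so none of its traces satisfies φ_dup. Each φₙ is satisfied by one of its traces. An encoding (R, β) therefore has executions satisfying β ∧ φₙ for all n, and none satisfying β ∧ φ_dup.

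For distinct public names p, q ∉ N, let ρ replace p by q. It respects E and sorts, preserves normal forms, and fixes fresh names and the names of R. So it maps executions to executions, with the same trace positions.

The map ρ also preserves blind axioms. Their action atoms have ground arguments t containing neither p nor q, and for such t we have sρ = t iff s = t.

**Part 1.** Suppose all conjuncts are blind. Take an execution satisfying β ∧ φₙ with n = |N|+2. Two of its n names, say p and q, lie outside N. Applying ρ gives an execution satisfying β ∧ φ_dup, a contradiction.

Suppose all conjuncts are local. Take an execution satisfying β ∧ φ₁, and follow it with a copy whose fresh names are renamed apart. Leftover facts disable no rule, so this is an execution. Local axioms constrain each action set separately and are invariant under the renaming. The execution thus satisfies β ∧ φ_dup, a contradiction.

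**Part 2.** Fix a local conjunct ∀i. ψ and a rule of R ∪ {MDIn}. Whether ψ holds at a step using this rule is a first-order property χ of the tuple ũ of arguments of its actions. To obtain χ, replace each atom F(t̃)@i by the disjunction of the equalities between t̃ and the arguments of the rule's F-actions. Also replace i ⋖ i by false and i ≐ i by true.

There are finitely many such χ, so Lemma 3 provides one d for all of them. The size of U_d(ũ) is bounded by a constant C.

Call a pair {p,q} of public names outside N *critical* for a step if ρ identifies two distinct elements s and t of U_d(ũ). In that case s and t differ only at leaves where one has p and the other has q. So s and t determine the pair, and each step has at most C² critical pairs. If {p,q} is not critical, then ũρ ≡_d ũ, and the step still satisfies all local conjuncts after applying ρ.

Now take an execution of cost T satisfying β ∧ φₙ. At most T of its steps have actions, and at least m = n−|N| of its n names lie outside N.

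If TC² < m(m−1)/2, some pair of these names is critical for no step. Applying its ρ preserves all local and all blind conjuncts, and yields a trace satisfying φ_dup. This is impossible, so T ≥ m(m−1)/(2C²) = Ω(n²).

**Part 3.** We keep the set O in a list. Let nil = ⟨d₁,d₁⟩ and z::h = ⟨d₂,z,h⟩, for distinct public names d₁ and d₂. Replace the Init rule of ⟦P⟧ by

[] –[Init()]→ [St_ε, Log(nil)].

Every other rule with Once actions has the form l –[Once(t₁),…,Once(t_m)]→ r with m ≤ 2. It has a single linear premise and no other action. Let ỹ be its variables, and let Scan be a new symbol for this rule. Replace the rule by

```
[l, Log(h)] → [Scan(ỹ,h,h)]
[Scan(ỹ,h,z::h′)] –[NotEq(t₁,z),…,NotEq(t_m,z)]→ [Scan(ỹ,h,h′)]
[Scan(ỹ,h,nil)] → [r, Log(t₁::…::t_m::h)]
```

Under α_init, exactly one Log or Scan fact exists after Init. By induction, its list h consists of the arguments tⱼ of all completed scans. Under α_noteq, a scan can be completed iff none of its tⱼ occurs in h.

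Take an execution of the new system that satisfies both axioms. Restore the old Init, erase the steps of the first two kinds, and replace each step of the third kind by the original rule. The premise l is now consumed later or never, which disables no step. The result is an execution of ⟦P⟧ that satisfies α_once and has the same trace after hiding.

Conversely, take an execution of ⟦P⟧ that satisfies α_once. Use the new Init, and replace every other step with Once actions by a complete scan. Both axioms hold, and the trace after hiding is unchanged.

So equation (1) holds for the new system with the new axioms, and the equivalence follows as in Theorem 1. A run of n steps needs O(n) scans of lists of length O(n), for a total cost of O(n²). ∎
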